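# The Individual Regret Frontier of Sleeping Competing Bandits in Open Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sleeping Competing Bandits, a platform learns stable matchings while players and arms come and go. The known regret bounds grow with the total number of players, so they are vacuous for a player who keeps meeting newcomers. We determine which guarantees hold for every population size. Suppose that there are $K$ arms, at most $n$ players per round, and reward gaps of at least $\Delta$. The optimal guarantees for a player who attends $T_i$ rounds form the one-parameter family
$$\min\Big\{T_i,\ \varepsilon T_i+\frac{nK\log(1/\varepsilon)}{\varepsilon\Delta^2}\Big\}.$$
This holds up to absolute constants for $\varepsilon\le\Delta/K$, and up to a logarithmic factor otherwise. In particular, for a large bound $T$ on lifetimes, the minimax regret is $\Theta(\sqrt{nKT\log T}/\Delta)$. We also determine the value of multiplying all capacities by $s$. No factor $s<n$ gives all players a common sublinear bound in their own lifetimes. For fixed $n,K,\Delta$ and $2\le s<n$, the best coefficient of $\log T_i$ is $\Theta((\log T/\log\log T)^{1/(s-1)})$. A factor $s=O(\log\log T)$ restores logarithmic regret. One algorithm attains all the upper bounds.

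## 1 Introduction

In a stochastic Multi-Armed Bandit (MAB), a learner pays for its own exploration. In Competing Bandits [13], several learners share arms that have priorities over them, and each learner is compared with its partner in a stable matching [4]. One player's exploration or mistaken ranking can then cost another player its partner.

Uba and Yamaguchi [18] recently introduced *Sleeping Competing Bandits*, where availability, priorities and capacities change arbitrarily, as on a delivery platform. They measure the regret of player $p_i$ against its own lifetime $T_i$, the number of rounds it attends. They show that a stream of short-lived competitors rules out any bound $O(T_i^c)$ with $c<1$. For $N$ players with comparable lifetimes, they obtain player-optimal regret $O(NK^2\log T_i/\Delta^2)$.

These results leave open the case that motivates the model. On a platform with turnover, a bounded number of players compete at any moment, but $N$ grows without limit and lifetimes differ widely. We call such a market *open*. We ask what can be promised to every player of an open market, and how much spare capacity a better promise requires.

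### 1.1 Main Contributions

- **The Regret Frontier.** Define
$$\Phi_\varepsilon(\tau)=\min\Big\{\tau,\ \varepsilon\tau+\frac{nK\log(1/\varepsilon)}{\varepsilon\Delta^2}\Big\},\qquad 0<\varepsilon\le\tfrac12 .$$
Every guarantee $f(T_i)$ that is independent of $N$ dominates a constant multiple of some $\Phi_\varepsilon$ (Theorem 1). Conversely, $\Phi_\varepsilon$ is attained up to a constant when $\varepsilon\le\Delta/K$, and up to $O(\log(K/\Delta))$ otherwise (Theorem 4). This gives the minimax regret $\Theta(\sqrt{nKT\log T}/\Delta)$ (Corollary 1).

- **The Value of Extra Capacity.** Let the platform use $s$ times the nominal capacities. For every regular curve $f$, an explicit recursion with $s$ steps gives the longest lifetime for which $f$ can be promised, up to a rescaling of $f$ (Theorems 2 and 4). For fixed $n,K,\Delta$ and lifetimes at most $T$, the smallest possible coefficient $\rho$ is as follows (Corollary 2). Here $\log^{(j)}$ is the $j$-fold logarithm, and $\tilde\Theta$ hides logarithms of its argument.

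| Guarantee | $s=1$ | $2\le s<n$ |
|---|---|---|
| $\rho\log(eT_i)$ | $\Theta\big(\sqrt{T/\log T}\big)$ | $\Theta\big((\log T/\log\log T)^{1/(s-1)}\big)$ |
| $\rho\,T_i^\alpha$, $0<\alpha<1$ | $\tilde\Theta\big(T^{(1-\alpha)^2/(2-\alpha)}\big)$ | $\tilde\Theta\big((\log^{(s-1)}T)^{(1-\alpha)^2}\big)$ |

- **An Algorithm with Individual Guarantees.** Our bound for a player depends on its own lifetime and its own gap. It does not depend on the population size, or on the lifetimes and gaps of the other players (Theorem 3).

One might expect $s=2$ to suffice, with one seat for exploration and one for the stable matching. The obstacle is that a player with regret $f(\tau)$ can be misjudged with probability $e^{-O(f(\tau))}$. A much older player cannot tolerate this error rate, so it needs a separate seat. The same is then true of a still older player.

## 2 Related Work

### 2.1 Single Player Multi-Armed Bandit

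Kleinberg, Niculescu-Mizil and Sharma [9] obtain logarithmic regret for one player with sleeping arms. Reciprocal trade-offs appear in the Pareto frontier of regret across arms [11] and in conservative bandits [19], where exploration is limited to a fraction of a baseline reward. Our trade-off is between players with different lifetimes.

### 2.2 Multi-Player Bandits

Raghavan et al. [15] study the externalities of exploration between groups of users. Johari, Kamble and Kanoria [7] study learning on a platform whose workers have finite lifetimes. Their objective is the total payoff, so one participant's loss can be offset by another's gain. We require a guarantee for each player.

### 2.3 Competing Bandits

Liu, Mania and Jordan [13] observed that a player's regret can scale with another player's $1/\Delta^2$. Sankararaman et al. [16] proved lower bounds of this kind. Kong and Li [10] obtained logarithmic player-optimal regret, and we use their test based on disjoint confidence intervals. Xu et al. [20] characterize the attainable vectors of logarithmic regret coefficients in a fixed serial dictatorship.

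Among dynamic models, Muthirayan et al. [14] allow a limited number of preference changes. Chen, Gao and Zhang [2] treat decentralized arrivals and departures. Their bounds are linear in the time of the last population change, so they do not cover continuing turnover.

The closest work is [18]. Both of our lower bounds start from its construction of one player facing a sequence of newcomers. Our regrouping of players who already have large regret resembles lower bounds for online load balancing [1].

Comparing with a benchmark that has fewer resources is standard in online algorithms [17]. Lin et al. [12] duplicate arms logarithmically many times in the number of players to handle ties. Our preferences are strict, and our copies separate levels of statistical confidence.

## 3 Proposed Model and Methods

### 3.1 Basic Notation and Definitions

We use the model of [18]. An instance has finitely many players and rounds, and a set $\mathcal A$ of at most $K$ arms. Round $t$ has available players $\mathcal P_t$ and available arms $\mathcal A_t$. Each $a\in\mathcal A_t$ has a capacity $c_a(t)\ge1$ and a strict ranking of $\mathcal P_t$. This *schedule* is fixed in advance and revealed one round at a time.

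Matching $p_i$ to $a$ yields an independent Bernoulli reward with unknown mean $\mu_{i,a}\in(0,1)$, which the platform observes. An unmatched player receives zero. The *lifetime* $T_i$ is the number of rounds in which $p_i$ is available. The *gap* $\Delta_i>0$ is the least value of $|\mu_{i,a}-\mu_{i,a'}|$ over distinct arms available together in one of these rounds. We set $\Delta_i=1$ if there is no such pair.

Let $\mathcal I(n,K,\Delta,T)$ be the class of instances with $|\mathcal P_t|\le n$ for all $t$, and with $\Delta_i\ge\Delta$ and $T_i\le T$ for all $i$. Thus $T$ bounds lifetimes. The number of players and the number of rounds are unrestricted, and neither is announced.

A randomized policy has *capacity factor* $s$ if its matching $m_t$ assigns at most $s\,c_a(t)$ players to each available arm $a$. The original model is $s=1$. For $s\ge n$ capacities never bind, and each player faces a separate sleeping bandit.

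We write $[k]=\{1,\dots,k\}$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ without subscripts denote positive absolute constants.

### 3.2 Definitions of Regret

A player and an arm *block* a matching if the player prefers the arm to its assignment, and the arm has a vacancy or holds a player that it ranks lower. A matching without blocking pairs is *stable*.

Let $\overline m_t$ be the player-optimal stable matching of round $t$ under the true means and the nominal capacities $c_a(t)$. The player-proposing Gale–Shapley (GS) algorithm computes it, whatever the order of proposals. The *player-optimal stable regret* is
$$\overline R_i=\sum_{t:\,p_i\in\mathcal P_t}\big(\mu_{i,\overline m_t(i)}-\mathbb E\,\mu_{i,m_t(i)}\big).$$
Its terms may be negative, so a policy may compensate a player for earlier losses.

The player-pessimal regret, which uses the worst stable matching, is at most $\overline R_i$. Our lower bounds use only instances with a unique stable matching in every round. All our results therefore hold for both notions.

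**Definition 1.** Fix $n,K,\Delta$. A nondecreasing curve $f:[1,\infty)\to(0,\infty)$ is *$(s,T)$-achievable* if some policy with capacity factor $s$ satisfies $\overline R_i\le f(T_i)$ for every instance of $\mathcal I(n,K,\Delta,T)$ and every player with $T_i\ge1$. The policy may depend on $n,K,\Delta,T$ and $f$.

**Definition 2.** A curve $f$ is *regular* if it is continuous and nondecreasing, $f(\tau)\ge2\log(e\tau)$, and $f(\tau)/\tau$ is nonincreasing with limit $0$. For $x\ge2$, let $g(x)$ be the least $\tau$ with $\tau/f(\tau)=x$. The *ladder* of $f$ is
$$\theta_0=g(2),\qquad \theta_1=g(\theta_0),\qquad \theta_k=g\big(e^{f(\theta_{k-1})}\big)\quad(k\ge2).$$

Since $g(x)\ge2x$, the ladder is increasing. For $k\ge2$ we have $f(\theta_k)\ge2\log\theta_k\ge2f(\theta_{k-1})$. Hence
$$f(\theta_k)\ge2^k\qquad\text{and}\qquad\sum_{l=1}^kf(\theta_l)\le2f(\theta_k)\qquad(k\ge1).\tag{1}$$

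### 3.3 Proposed Methods

Our algorithm views its capacity as $s$ copies of the market. It knows $n$ and $K$. Its parameters are error rates $\frac12\ge\delta_1\ge\dots\ge\delta_s>0$ and a nondecreasing target function $\kappa:\mathbb N\to[s]$. We put $\varepsilon=\delta_1$.

**Confidence Levels.** Estimates use only designated pulls, called *probes*. After $q$ probes of an arm, a player's $k$-th confidence interval for that arm is centered at the empirical mean and has radius
$$r_k(q)=\sqrt{\frac{\log(4nKq^2/\delta_k)}{2q}}.$$
For $q=0$ the interval is $\mathbb R$.

The *level* of a player in round $t$ is the largest $k\in[s]$ for which its $k$-th intervals for the arms of $\mathcal A_t$ are pairwise disjoint. The level is $0$ if there is no such $k$. A player in its own $\tau$-th round is *behind* if its level is less than $\kappa(\tau)$.

**Algorithm 1 (Tiered GS).** In each round:

1. For each $k\in[s]$, run GS in copy $k$ on the available players of level $k$, using their empirical rankings. Leave players of level $0$ unmatched.
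2. Independently of everything else, *call* at most one player, so that each available player is called with probability exactly $\varepsilon/n$.
3. If the called player is behind, cancel its assignment and all assignments in copy $1$. Let it probe, in copy $1$, the available arm that it has probed least. Break ties by index.

## 4 Regret Lower Bounds

In this section we assume
$$3\le n\le K,\qquad \Delta\le1/(4n).\tag{2}$$

We use the standard change-of-measure inequality [6, 8]. Consider two instances with the same schedule and with means $\mu$ and $\mu'$. Let $\sigma$ be a bounded stopping time, and let $Z\in[0,1]$ be determined by the history up to $\sigma$. Let $N_{i,a}(\sigma)$ count the matches of $p_i$ with $a$ up to $\sigma$. Then
$$\sum_{i,a}\mathbb E[N_{i,a}(\sigma)]\,\mathrm{kl}(\mu_{i,a},\mu'_{i,a})\ \ge\ \mathrm{kl}(\mathbb EZ,\mathbb E'Z)\ \ge\ \mathbb EZ\cdot\log\frac1{\mathbb E'Z}-\log2,\tag{3}$$
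where $\mathrm{kl}$ is the Bernoulli relative entropy. We have $\mathrm{kl}(\frac14,\frac34)<1$, and $\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)\le10\Delta^2$ for $\Delta\le\frac1{12}$.

We first treat the original model.

**Theorem 1.** *If $f$ is $(1,T)$-achievable, then there is $\varepsilon\in(0,\frac12]$ such that $f(\tau)\ge c\,\Phi_\varepsilon(\tau)$ for all $\tau\in[T]$.*

*Proof.* Fix a policy that achieves $f$. Let $\varepsilon=\min_{\tau\in[T]}f(\tau)/\tau$, attained at $\tau^*$. If $\varepsilon>2^{-12}$, then $f\ge2^{-12}\Phi_{1/2}$ on $[T]$ and we are done. Assume $\varepsilon\le2^{-12}$, and put
$$m=\Big\lfloor\frac{n-1}2\Big\rfloor\ge\frac n4,\qquad K'=K-m\ge\frac K2,\qquad L^*=\frac{m\log(1/\varepsilon)}{640\,\varepsilon\Delta^2}\ge1.$$
Fix a positive integer $L\le\min\{\tau^*,L^*\}$. Let $G=\lfloor\tau^*/L\rfloor$, so that $\tau^*/2\le GL\le\tau^*$.

We construct a step that increases the regret of one of many given players. We then apply it repeatedly to players whose regret is already large.

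**Unknown Player Preferences.** The arms are $b_1,\dots,b_m$ and $a_1,\dots,a_{K'}$, all with capacity one. There are three kinds of players, with the following means.

| Player | $b_j$ | $b_{j'}$, $j'\ne j$ | each $a_k$ |
|---|---|---|---|
| learner with home $j$ | $1/2$ | $j'\Delta$ | $1/2-\Delta$ or $1/2+\Delta$ |
| follower with home $j$ | $1/2$ | $j'\Delta$ | $1/4$ |
| veteran | $j\Delta$ | $j'\Delta$ | $1/2$ |

**Common Settings.** For $J\subseteq[m]$, a *$(J,k)$-block* consists of $L$ consecutive rounds. The available arms are $a_k$ and the $b_j$ with $j\in J$. The players are one veteran, and a learner $x_j$ and a follower $y_j$ with home $j$ for each $j\in J$. There are at most $n$ players. All gaps are at least $\Delta$, because $m\Delta<1/8$.

Every arm ranks the learners first, in a common order. Arm $a_k$ ranks the veteran next, and $b_j$ ranks $y_j$ next. If the learners have distinct favorite arms, each gets its favorite in any stable matching. The one remaining arm then gets its best non-learner. So the stable matching is unique in the following two cases.

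- If all learners have mean $\frac12-\Delta$ for $a_k$, each $x_j$ gets $b_j$ and the veteran gets $a_k$.
- If only $x_j$ has mean $\frac12+\Delta$ for $a_k$, then $x_j$ gets $a_k$, $y_j$ gets $b_j$, and the other learners get their home arms.

In both cases, every matched player has its favorite available arm. Its regret in each round of the block is therefore nonnegative.

Let $\mathcal U$ be the set of instances in $\mathcal I(n,K,\Delta,T)$ on these arms that have a unique stable matching in every round. We allow players with no rounds.

**Claim.** *Let $I\in\mathcal U$ and $|J|\ge m/2$. For each $j\in J$, take $G$ learners and $G$ followers of $I$ with home $j$ and lifetimes at most $T-L$. Suppose that $a_k$ has never been available to these learners. Then, after choosing their means for $a_k$, we can extend $I$ within $\mathcal U$ by $G$ blocks of type $(J,k)$ as follows. The blocks use one new veteran and each chosen player once. Either some learner's regret grows by at least $L/16$, or some follower's regret grows by at least $3\varepsilon L$.*

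The learners' means for $a_k$ do not affect the rounds of $I$. Set them all to $\frac12-\Delta$ and append the $G$ blocks, with the same new veteran in each. Call this the reference instance.

The veteran's regret is at most $f(\tau^*)\le2\varepsilon GL$. It loses at least $1/4$ whenever a learner occupies $a_k$. The learners thus make at most $8\varepsilon GL$ pulls of $a_k$ in expectation. There are at least $Gm/2$ learners, so some learner $x$ makes at most $16\varepsilon L/m$ such pulls in expectation.

Let $Z$ be the fraction of its block that $x$ spends on its home arm. If $\mathbb EZ\le\frac12$, the regret of $x$ in this block is at least
$$\tfrac14\big(L/2-16\varepsilon L\big)\ge L/16 .$$

Otherwise, change the mean of $x$ for $a_k$ to $\frac12+\Delta$. By (3),
$$\frac12\log\frac1{\mathbb E'Z}-\log2\le\frac{160\,\varepsilon L\Delta^2}m\le\frac14\log\frac1\varepsilon ,$$
so $\mathbb E'Z\ge\sqrt\varepsilon/4$. In the changed instance, the home arm of $x$ is the stable partner of the follower with the same home in that block. This follower loses at least $1/4$ whenever $x$ occupies the arm. Its regret in the block is at least $\sqrt\varepsilon L/16\ge3\varepsilon L$. This proves the claim.

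**Regret Analysis.** Let $k^*=\min\{K',\lfloor T/L\rfloor\}$. We give labels to players at the end of an instance. A player may have several labels.

- For integers $0\le r\le k\le k^*$, a learner has label $(j,k,r)$ if its home is $j$, its lifetime is at most $kL$, its regret is at least $rL/16$, and no $a_{k'}$ with $k'>k$ has been available to it.
- For integers $0\le r\le G$, a follower has label $(j,r)$ if its home is $j$, its lifetime is at most $rL$, and its regret is at least $3\varepsilon rL$.

A *fresh extension* of $I\in\mathcal U$ is an instance of $\mathcal U$ obtained by adding new players and appending rounds that involve only new players. Let $\Lambda(I)$ be the set of labels held by a new player in some fresh extension of $I$. If $I'$ is a fresh extension of $I$, then $\Lambda(I')\subseteq\Lambda(I)$.

There are finitely many labels, so we may choose $I$ with $|\Lambda(I)|$ minimum. Write $\Lambda=\Lambda(I)$. Then $\Lambda(I')=\Lambda$ for every fresh extension $I'$ of $I$. A fresh extension does not change the regret of earlier players. By extending repeatedly, we can therefore obtain any finite number of new players with any prescribed labels from $\Lambda$. Applying the claim to these players gives another fresh extension of $I$.

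Players with no rounds show that $(j,0)$ and $(j,k,0)$ belong to $\Lambda$. The label $(j,G)$ does not, because $3\varepsilon GL>f(\tau^*)$. Let $v_j<G$ be the largest $r$ with $(j,r)\in\Lambda$. Let $u_j(k)$ be the largest $r$ with $(j,k,r)\in\Lambda$. It is nondecreasing in $k$.

For $1\le k\le k^*$, let $J=\{j:u_j(k)=u_j(k-1)\}$. Suppose that $|J|\ge m/2$. Apply the claim to learners with labels $(j,k-1,u_j(k-1))$ and followers with labels $(j,v_j)$, for $j\in J$. Their lifetimes are at most $T-L$. For some $j\in J$ we obtain the label $(j,k,u_j(k-1)+1)$ or the label $(j,v_j+1)$. Both contradict maximality.

Thus $|J|<m/2$ for every $k$, which gives $\sum_ju_j(k)\ge km/2$. Some $j$ has $u_j(k)\ge k/2$, and so
$$f(kL)\ge kL/32\qquad(1\le k\le k^*).$$

Given $\tau\in[\tau^*]$, take $L=\min\{\tau,\lfloor L^*\rfloor\}$ and $k=\min\{K',\lfloor\tau/L\rfloor\}$. Then $\tau\ge kL\ge\frac12\min\{\tau,K'L^*\}$, so
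$$f(\tau)\ge\tfrac1{64}\min\{\tau,K'L^*\}.\tag{4}$$
Since $f(\tau^*)<\tau^*/64$, inequality (4) forces $f(\tau^*)\ge K'L^*/64$. By monotonicity, (4) then holds for all $\tau\in[T]$. Together with $f(\tau)\ge\varepsilon\tau$, it proves the theorem. ∎

We next allow extra capacity.

**Theorem 2.** *Let $1\le s<n$, and let $f$ be regular with ladder $(\theta_k)$. If $T\ge\theta_s$, then $(c/s)f$ is not $(s,T)$-achievable. In particular, no curve of order $o(\tau)$ is $(s,T)$-achievable for all $T$.*

The theorem follows from the next lemma. Its instances have at most $T$ rounds, one common priority order, and arms that never sleep. Each player stays for one interval, and the policy may know the whole schedule.

**Lemma 1.** *Let $s<n$ and let $f$ be $(s,T)$-achievable. Let $1\le L_0\le\dots\le L_s\le T$ be integers such that $\eta_k:=8L_{k-1}f(L_k)/L_k<1$ for all $k\in[s]$. Then*
$$1\le\frac{4f(L_0)}{L_0}+\sum_{k=1}^s\frac{k+4\sum_{l=1}^{k-1}f(L_l)}{\log(1/\eta_k)}.\tag{5}$$

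*Proof.* **Common Settings.** The interval $[L_s]$ is the only window of generation $s$. Each window of generation $k\ge1$ contains $\lfloor L_k/L_{k-1}\rfloor$ disjoint intervals of length $L_{k-1}$, which are windows of generation $k-1$. Each window has its own player, available exactly during that window. At most $s+1\le n$ players are available at once.

The arms are $a,b_0,\dots,b_{s-1}$. They have nominal capacity one and prefer lower generations.

**Unknown Player Preferences.** A player is *active* or *passive*.

- In generation $0$, the mean for $b_0$ is $1/2$. The mean for $a$ is $3/4$ if the player is active and $1/4$ if it is passive.
- In generation $k$ with $0<k<s$, the mean for $a$ is $1/2$. The mean for $b_k$ is $1/4$ if the player is active and $3/4$ if it is passive.
- The player of generation $s$ is always active, with mean $1/2$ for $a$.

Every unspecified mean for an arm $b_l$ equals $(l+1)\Delta\le\frac14-\Delta$. An active player prefers $a$ to every other arm by at least $1/4$. A passive player of generation $k$ likes $b_k$ best.

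Consider a chain of windows $W_0\subseteq\dots\subseteq W_s$, with players $q_0,\dots,q_s$. In **Instance $k$**, the players $q_k,\dots,q_s$ are active and all other players are passive. This instance depends only on $W_k,\dots,W_s$. Write $\mathbb P_k$ and $\mathbb E_k$ for its law and expectation.

In Instance $k$, all players ranked above $q_k$ are passive. So $a$ is the stable partner of $q_k$ throughout $W_k$, and
$$\mathbb E_k\big[\#\{t\in W_k:q_k\text{ is not on }a\}\big]\le4f(L_k).\tag{6}$$

We choose the chain from the top down. The window $W_k$ has at least $L_k/(2L_{k-1})$ subwindows. By (6), we can choose $W_{k-1}$ among them so that
$$\mathbb P_k\big(q_k\text{ is not on }a\text{ in some round of }W_{k-1}\big)\le\eta_k.\tag{7}$$

**Regret Analysis.** For $k\in[s]$, a *$k$-violation* is a round of $W_{k-1}$ in which $q_k$ is not on $a$. Let $\sigma$ be the first round with any violation, or the last round of $W_0$ if that comes earlier. Let $E_k$ be the event that round $\sigma$ is a $k$-violation. By (7), $\mathbb P_k(E_k)\le\eta_k$.

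Instances $1$ and $k$ differ only in the pairs $(q_l,b_l)$ with $1\le l<k$. We bound the pulls of such a pair up to $\sigma$ in Instance $1$.

Before $W_{l-1}$ begins, the players $q_1,\dots,q_{l-1}$ are absent, so Instances $1$ and $l$ have the same law. By (6), this period contributes at most $4f(L_l)$ pulls in expectation. Every later round up to $\sigma$ lies in $W_{l-1}$, where a pull of $b_l$ by $q_l$ is a violation. These rounds contribute at most one pull.

Inequality (3) now gives
$$\mathbb P_1(E_k)\log(1/\eta_k)\le\log2+\sum_{l=1}^{k-1}\big(4f(L_l)+1\big)\le k+4\sum_{l=1}^{k-1}f(L_l).$$

If no $E_k$ occurs, then $q_1,\dots,q_s$ fill all $s$ seats of $a$ throughout $W_0$. In that case $q_0$ never pulls $a$. Instances $0$ and $1$ differ only in the pair $(q_0,a)$, so the event that $q_0$ never pulls $a$ has the same probability in both. By (6), this probability is at most $4f(L_0)/L_0$. A union bound under $\mathbb P_1$ proves (5). ∎

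*Proof of Theorem 2.* Suppose that $\gamma f$ is achievable for $\gamma=c/s$ with $c<1/16$. Put $\lambda=\log(1/(16\gamma))>0$. Apply Lemma 1 to $\gamma f$ with $L_k=\lfloor\theta_k\rfloor\ge\theta_k/2$.

The first term of (5) is at most $4\gamma$. We have $\eta_k\le16\gamma\,\theta_{k-1}f(\theta_k)/\theta_k$. Hence $\log(1/\eta_1)\ge\lambda$, and for $k\ge2$,
$$\log(1/\eta_k)\ge\lambda+f(\theta_{k-1})-\log\theta_{k-1}\ge\lambda+\tfrac12f(\theta_{k-1}).$$
Using (1) in (5), we obtain
$$1\le4\gamma+\frac1\lambda+\sum_{k\ge2}\frac k{\lambda+2^{k-2}}+16\gamma s .$$
The right side tends to $0$ as $c\to0$, uniformly in $s$. This is a contradiction for a small absolute constant $c$.

Finally, a curve of order $o(\tau)$ lies below a regular curve $\tilde f$. To obtain $\tilde f$, extend the curve by zero to $[0,1)$, take its least concave majorant, and add $2\log(e\tau)$. The last assertion follows by applying the first to $(s/c)\tilde f$. ∎

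## 5 Regret Upper Bounds

We now analyze Algorithm 1. The first lemma is a classical comparative statics result [3, 5].

**Lemma 2.** *Run GS with true rankings and nominal capacities on a subset $Q\subseteq\mathcal P_t$. Every $p_i\in Q$ receives mean reward at least $\mu_{i,\overline m_t(i)}$.*

*Proof.* Run GS on $\mathcal P_t$, letting only the players of $Q$ propose until none of them can. The tentative matching is then the output of GS on $Q$. Afterwards, players only move down their lists. ∎

For each player and arm, draw in advance an infinite sequence of rewards to be used for probes. We call a player's sequences its *table*. Let $F_{j,k}$ be the event that, for some arm $a$ and some $q\ge1$, the mean of the first $q$ entries for $(p_j,a)$ differs from $\mu_{j,a}$ by more than $r_k(q)$. These events shrink as $k$ increases.

Fix a player $p_i$, and put $\ell_k=\log\frac{nK}{\delta_k\Delta_i}$. The next lemma is proved in Appendix A.

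**Lemma 3.** *For every $j$ and $k$, $\mathbb P(F_{j,k})\le\delta_k/n$. Moreover, there are positive integers $d_k\le C\ell_k/\Delta_i^2$ and random integers $D_k\ge d_k$, determined by the table of $p_i$, with $\mathbb E[D_k-d_k]\le\delta_k$ and the following property. Whenever the level of $p_i$ is below $k$, it has probed some available arm fewer than $D_k$ times.*

**Theorem 3.** *On every instance with at most $n$ players per round, Algorithm 1 satisfies*
$$\overline R_i\le2\sum_{\tau=1}^{T_i}\delta_{\kappa(\tau)}+\frac{CnK}{\Delta_i^2}\Big(\frac{\ell_1}\varepsilon+\ell_{\kappa(T_i)}\Big).$$

*Proof.* Call a round *bad* if $p_i$ receives a smaller mean reward than under $\overline m_t$. It suffices to bound the expected number of bad rounds.

Suppose that $p_i$ has level $k\ge1$, that its assignment is not cancelled, and that no $F_{j,k}$ with $p_j\in\mathcal P_t$ occurs. Then all rankings used in copy $k$ are correct. By Lemma 2, the round is not bad.

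The probes and levels of $p_i$ are determined by its own table and the calls. They are therefore independent of the other players' tables.

Put $h=\kappa(T_i)$. Let $V$ count the rounds in which $p_i$ is behind, and let $V_0$ count those in which it has level $0$. Whenever $p_i$ is behind and called, it probes an arm that it has probed fewer than $D_h$ times. This happens at most $KD_h$ times. Given the tables and the past, $p_i$ is called with probability $\varepsilon/n$ in each of its rounds. The same argument applies to rounds of level $0$, with $D_1$ in place of $D_h$. Hence
$$\mathbb E[V\mid\text{table of }p_i]\le\frac{nKD_h}\varepsilon,\qquad \mathbb E[V_0\mid\text{table of }p_i]\le\frac{nKD_1}\varepsilon.\tag{8}$$

We divide the rounds of $p_i$ into three kinds.

*Rounds of level $0$.* By (8), their expected number is at most $2nKd_1/\varepsilon$.

*Rounds in which $p_i$ is behind and has positive level.* Such a round is bad only in one of three cases.

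- Somebody is called. Given the past, this has probability at most $\varepsilon$, so it contributes at most $\varepsilon\,\mathbb EV$.
- $F_{j,1}$ occurs for another available player. By independence, this contributes at most $\delta_1\mathbb EV=\varepsilon\,\mathbb EV$.
- $F_{i,1}$ occurs. By (8) and Lemma 3, this contributes at most
$$\frac{nK}\varepsilon\,\mathbb E\big[D_h\mathbf 1_{F_{i,1}}\big]\le\frac{nK}\varepsilon(\delta_1d_h+\delta_h)\le2nKd_h .$$

Since $\varepsilon\,\mathbb EV\le2nKd_h$, the total is at most $6nKd_h$.

*Rounds in which $p_i$ is not behind.* If this is the $\tau$-th round of $p_i$, its level is at least $\kappa(\tau)$. A wrong ranking in its copy implies $F_{j,\kappa(\tau)}$ for some available $p_j$, which has probability at most $\delta_{\kappa(\tau)}$. Its assignment can be cancelled only if its level is $1$, and hence $\kappa(\tau)=1$. In that case cancellation has probability at most $\varepsilon=\delta_{\kappa(\tau)}$. This round contributes at most $2\delta_{\kappa(\tau)}$.

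Adding the three contributions proves the theorem. ∎

Suitable parameters match both lower bounds.

**Theorem 4.**

*(a) With $s=1$ and any $\varepsilon\in(0,\frac12]$, Algorithm 1 satisfies*
$$\overline R_i\le\min\Big\{T_i,\ 2\varepsilon T_i+\frac{CnK}{\varepsilon\Delta_i^2}\log\frac{nK}{\varepsilon\Delta_i}\Big\}.$$
*In particular, if $n\le K$ and $\varepsilon\le\Delta/K$, then $C\Phi_\varepsilon$ is $(1,T)$-achievable for every $T$.*

*(b) Let $f$ be regular with ladder $(\theta_k)$. If $T\le\theta_s$, then $\frac{CnK}{\Delta^2}\log\big(\frac{nK\theta_0}\Delta\big)\,f$ is $(s,T)$-achievable.*

*Proof.* Part (a) follows from Theorem 3 and $\overline R_i\le T_i$. For its last assertion, note that $nK/\Delta\le\varepsilon^{-2}$.

For (b), set $\delta_k=f(\theta_k)/\theta_k$, so that $\varepsilon=1/\theta_0$. For $\tau\le\theta_s$, let $\kappa(\tau)$ be the least $k\ge1$ with $\tau\le\theta_k$.

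If $T_i\le\theta_0$, then $\overline R_i\le T_i\le2f(T_i)$. Otherwise, put $h=\kappa(T_i)$. By (1) and the monotonicity of $f$ and of $f(\tau)/\tau$,
$$\sum_{\tau\le T_i}\delta_{\kappa(\tau)}\le\sum_{k=1}^{h-1}f(\theta_k)+T_i\delta_h\le3f(T_i).$$
Since $\theta_0=2f(\theta_0)$, we have $\ell_1/\varepsilon\le2f(T_i)\log(nK\theta_0/\Delta)$. If $h\ge2$, then $\log(1/\delta_h)=f(\theta_{h-1})\le f(T_i)$. Substituting these bounds into Theorem 3 proves (b). ∎

The following corollaries assume (2). Their proofs are calculations, given in Appendix B.

**Corollary 1.** *If $T\ge(nK/\Delta^2)^2$, then in the original model*
$$\inf_{\text{policies}}\ \sup_{\mathcal I(n,K,\Delta,T)}\ \max_i\overline R_i=\Theta\Big(\frac{\sqrt{nKT\log T}}\Delta\Big),$$
*with absolute constants. The same holds if every lifetime is required to equal $T$.*

Thus comparable lifetimes alone do not give logarithmic regret in an open market.

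**Corollary 2.** *Fix $n,K,\Delta$, $s<n$ and $\alpha\in(0,1)$. As $T\to\infty$, the infimum of the $\rho$ for which $\rho\log(e\tau)$, respectively $\rho\tau^\alpha$, is $(s,T)$-achievable has the order shown in the table of Section 1.1.*

**Corollary 3.** *Let $T\ge3$. With capacity factor $s=1+\lceil\log_2\log_2T\rceil$, Algorithm 1 can give every player with $T_i\le T$ the bound*
$$\overline R_i\le\frac{CnK}{\Delta_i^2}\log\frac{nKT_i}{\Delta_i}.$$
*Conversely, if $\rho\ge1$ and $\rho\log(e\tau)$ is $(s,T)$-achievable with $s<n$, then $s\log(2s\rho)\ge c\log\log T$.*

## 6 Conclusion

We have characterized the individual regret guarantees of Sleeping Competing Bandits that hold for every population size. Limiting long-lived players to a loss of $\varepsilon$ per round forces an additive cost of order $nK\log(1/\varepsilon)/(\varepsilon\Delta^2)$. With extra capacity, each copy of the market extends the supported lifetimes by one step of an explicit ladder.

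Three questions remain. First, the proof of Theorem 1 may use a very large population. Lemma 1 with $s=1$ already forces regret $\Omega(\sqrt T)$ within $T$ rounds, but we have not determined the joint dependence on $N,n,K$ and $\Delta$. Second, Theorems 2 and 4(b) differ by a factor polynomial in $n,K,1/\Delta$ and logarithmic in $\theta_0$. Third, our upper bounds need a schedule fixed in advance, and participation that reacts to past rewards requires a different analysis.

# Supplementary Materials

## A Proof of Lemma 3

Hoeffding's inequality bounds the probability that a mean of $q$ samples deviates by at least $x$ by $2e^{-2qx^2}$. Hence
$$\mathbb P(F_{j,k})\le K\sum_{q\ge1}\frac{2\delta_k}{4nKq^2}\le\frac{\delta_k}n .$$

Set
$$d_k=\Big\lceil\frac{17}{\Delta_i^2}\log\frac{4096\,nK}{\delta_k\Delta_i^4}\Big\rceil .$$
Since $\ell_k\ge\log2$, we have $d_k\le C\ell_k/\Delta_i^2$. The inequality $\log q\le q\Delta_i^2/32+\log(32/\Delta_i^2)$ shows that $r_k(q)<\Delta_i/4$ for all $q\ge d_k$.

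Let $D_k$ be the least integer $D\ge d_k$ such that, for every arm and every $q\ge D$, the mean of the first $q$ entries in the table of $p_i$ has error less than $\Delta_i/4$. Then
$$\mathbb E[D_k-d_k]\le\sum_{y\ge d_k}\sum_{q\ge y}2Ke^{-q\Delta_i^2/8}\le\frac{512K}{\Delta_i^4}e^{-d_k\Delta_i^2/8}\le\delta_k .$$

Suppose that every available arm has at least $D_k$ probes. Then the $k$-th interval of each available arm $a$ lies in $(\mu_{i,a}-\Delta_i/2,\ \mu_{i,a}+\Delta_i/2)$. These intervals are pairwise disjoint, so the level of $p_i$ is at least $k$. ∎

## B Proofs of the Corollaries

### B.1 Proof of Corollary 1

Put $H=nK/\Delta^2\le\sqrt T$. Theorem 4(a) with $\varepsilon=\sqrt{H\log T/T}\le\frac12$ gives the upper bound.

By Theorem 1, an achievable constant curve is at least $c\,\Phi_\varepsilon(T)$ for some $\varepsilon$. If $\varepsilon\ge T^{-1/8}$, then $\Phi_\varepsilon(T)\ge T^{7/8}$. Otherwise,
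$$\Phi_\varepsilon(T)\ge\min\Big\{T,\ \varepsilon T+\frac{H\log T}{8\varepsilon}\Big\}\ge\min\Big\{T,\sqrt{\tfrac12HT\log T}\Big\}.$$
Both bounds are $\Omega(\sqrt{HT\log T})$.

To make all lifetimes equal to $T$, append rounds with a single player and a single arm. Regret in these rounds is nonnegative. So a constant guarantee for equal lifetimes implies the same guarantee on all of $\mathcal I(n,K,\Delta,T)$. ∎

### B.2 Proofs of Corollaries 2 and 3

Below, $\asymp$ hides constants that depend on the fixed parameters of Corollary 2.

**The case $s=1$.** Let $\varphi(\tau)$ be $\log(e\tau)$ or $\tau^\alpha$, and put $B_\varepsilon=\min\{T,\log(1/\varepsilon)/\varepsilon\}$. Both $\varphi$ and $\tau/\varphi(\tau)$ are nondecreasing. By Theorems 1 and 4(a), the best coefficient is of order
$$\inf_\varepsilon\max_{\tau\in[T]}\frac{\Phi_\varepsilon(\tau)}{\varphi(\tau)}\asymp\inf_\varepsilon\max\Big\{\frac{\varepsilon T}{\varphi(T)},\frac{B_\varepsilon}{\varphi(B_\varepsilon)}\Big\}.$$
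For the logarithm, the two terms balance at $\varepsilon\asymp\sqrt{\log T/T}$. For the power, they balance at $\varepsilon=T^{-(1-\alpha)/(2-\alpha)}$ up to logarithmic factors. This gives the column $s=1$.

**Power curves, $s\ge2$.** The curve $f(\tau)=\rho\tau^\alpha$ is regular for $\rho\ge2/\alpha$, and $g(x)=(\rho x)^{1/(1-\alpha)}$. Thus
$$\log\theta_0\asymp\log\rho,\qquad f(\theta_1)=\theta_1/\theta_0\asymp\rho^{1/(1-\alpha)^2}.$$
For $k\ge2$, we have $\log f(\theta_k)\asymp\log\theta_k\asymp f(\theta_{k-1})$. Therefore $\log^{(s-1)}\theta_s\asymp\rho^{1/(1-\alpha)^2}$ as $\rho\to\infty$. Theorems 2 and 4(b) give the stated order, up to a factor $O(\log\rho)$.

**Logarithmic curves, lower bounds.** Let $f(\tau)=\rho\log(e\tau)$ with $\rho\ge2$. Since $1\le\log(e\tau)\le2\sqrt\tau$, we have $\rho x\le g(x)\le(2\rho x)^2$. Hence $\log(e\theta_1)\le C\log\rho$, and $\log(e\theta_k)\le5\rho\log(e\theta_{k-1})$ for $k\ge2$. It follows that
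$$\log\theta_s\le C(5\rho)^{s-1}\log\rho .$$

Now suppose that $\rho\log(e\tau)$ is $(s,T)$-achievable with $\rho\ge1$ and $s<n$. Apply Theorem 2 to the curve with coefficient $s\rho/c$. We obtain
$$\log T\le C(5s\rho/c)^{s-1}\log(s\rho/c).$$
This gives the remaining lower bound of Corollary 2 and the converse in Corollary 3.

**Logarithmic curves, upper bounds.** For $\rho\ge2$, put $z_k=\rho^{\rho^{k-1}}$. Take $\delta_1=\frac12$, and $\delta_k=1/z_k$ for $k\ge2$. For $\tau\le z_s$, let $\kappa(\tau)$ be the least $k\ge1$ with $\tau\le z_k$.

Let $T_i\le z_s$ and $h=\kappa(T_i)$. If $h\ge2$, then $T_i>z_{h-1}\ge2^{h-1}$ and $\log(1/\delta_h)=\rho\log z_{h-1}\le\rho\log T_i$. In every case, $\sum_{\tau\le T_i}\delta_{\kappa(\tau)}\le\rho/2+h-1$. Theorem 3 gives
$$\overline R_i\le\frac{CnK}{\Delta_i^2}\Big(\rho\log(eT_i)+\log\frac{nK}{\Delta_i}\Big).$$
This covers all lifetimes up to $T$ once $\rho^{s-1}\log\rho\ge\log T$. For fixed $s\ge2$, a coefficient $\rho\asymp(\log T/\log\log T)^{1/(s-1)}$ suffices, which completes Corollary 2. For $\rho=2$, the factor $s=1+\lceil\log_2\log_2T\rceil$ suffices, which completes Corollary 3. ∎
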